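\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Delayed AdaGrad Stepsizes under Unbounded Noise:\\ The Exact Range of Almost Sure Convergence and Tight Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Orabona proved that SGD with delayed AdaGrad stepsizes of exponent $q\in(1/2,1]$ drives the gradient of a smooth non-convex function to zero almost surely, provided that the function is Lipschitz and the noise is bounded. They asked whether these conditions can be weakened. We remove the first. We replace the second by a relative $p$-th moment condition, $1<p\le 2$, which allows infinite variance and noise that grows with the objective. Under this condition, almost sure convergence of the gradients is guaranteed if and only if $1/p<q\le p/2$. The critical moment is therefore $p=\sqrt2$. In contrast, no tail bound that permits unbounded noise is sufficient by itself, not even a sub-Gaussian one. We also determine the worst-case iteration complexity under a plain moment bound, jointly in the accuracy $\gamma$ and the noise level. For $q=1/2$ and finite variance it is $\tilde\Theta(\gamma^{-8})$, while $\tilde O(\gamma^{-4})$ iterations suffice without the delay.
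\end{abstract}

\section{INTRODUCTION}

Stochastic Gradient Descent (SGD) is usually run once, with stepsizes computed from the observed gradients, and its last iterate is returned. A basic guarantee for such a procedure is that the gradient tends to zero along almost every run.

We consider the update $\bx_{t+1}=\bx_t-\eta_t\bg_t$, where $\bg_t$ is a stochastic gradient of $f$ at $\bx_t$, with the generalized AdaGrad stepsizes of \citet{LO19}:
\begin{equation}
\label{eq:eta}
\eta_t=\frac{\alpha}{S_{t-1}^{\,q}},\qquad S_t=\beta+\sum_{i=1}^{t}\|\bg_i\|^2,\qquad \alpha,\beta,q>0 .
\end{equation}
In their notation, $q=\frac12+\epsilon$. The stepsizes are called \emph{delayed} because $\eta_t$ does not involve $\bg_t$. Theorem~1 of \citet{LO19} states that, for $q\in(\frac12,1]$, almost surely $\nabla f(\bx_t)\to0$ and $\liminf_t t^{1-q}\|\nabla f(\bx_t)\|^2=0$. It requires a smooth Lipschitz objective and noise with bounded support. Thus it excludes quadratic objectives, and it excludes Gaussian noise. Relaxing the bounded support is left there as an open problem.

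This leads to two questions. Which unbounded noises, and which exponents $q$, preserve almost sure convergence? And how fast is the method if only a moment of the noise is bounded? Our answers hold for every $\alpha,\beta>0$.
\begin{itemize}
\item Section~\ref{sec:price} shows that light tails do not suffice. Under any tail bound that permits unbounded noise, the iterates can be almost surely unbounded on a convex, smooth and Lipschitz function with a unique minimizer.
\item Section~\ref{sec:as} contains the main result. We prove almost sure convergence for \emph{every} smooth function bounded from below, under a condition on the noise that includes bounded noise, mini-batches of finite sums, and all additive noise with a finite $p$-th moment. The guarantee holds \emph{exactly} when $1/p<q\le p/2$. The case $p=2$ already contains the theorem of Li and Orabona. We also treat coordinate-wise stepsizes, for which their statement needs a correction.
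\item Section~\ref{sec:rates} gives matching upper and lower bounds on the time needed to reach $\|\nabla f(\bx_t)\|\le\gamma$ under a moment bound alone. The upper bound adapts to the noise level and needs no tuning to the smoothness constant.
\end{itemize}
We first review earlier work in Section~\ref{sec:related} and fix the setting in Section~\ref{sec:setup}.

\section{RELATED WORK}
\label{sec:related}

For deterministic stepsizes and finite variance, almost sure convergence of the gradients is classical \citep{BT00}. With only a $p$-th moment, the role of $\sum_t\eta_t^2$ passes to $\sum_t\eta_t^p$; see \citet{FHL25} for bounds in expectation and \citet{NNNM26} for almost sure convergence of stochastic approximation. These results do not apply to \eqref{eq:eta}, whose stepsizes are random and need not tend to zero.

AdaGrad is due to \citet{MS10} and \citet{DHS11}. Its scalar version without delay, AdaGrad-Norm, uses $\alpha/\sqrt{S_t}$. Almost sure convergence of its gradients was studied by \citet{JXH22}, \citet{JWW24} and \citet{JW26}. The theorem of \citet{JWW24} assumes an affine variance bound, a gradient bounded away from zero at infinity, and bounded stochastic gradients near critical points. Under heavy tails, \citet{Liu26} bounds the average gradient norm. For i.i.d.\ additive noise, \citet{Jiang27} proves that the \emph{average} squared gradient norm of AdaGrad-Norm tends to zero on every problem if and only if $p\ge6/5$. Our main theorem concerns the whole sequence of gradients and allows state-dependent noise. We know of no earlier guarantee of this kind for AdaGrad-type stepsizes under infinite variance.

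With finite variance, AdaGrad-Norm reaches a gradient of norm $\gamma$ in $\tilde O(\gamma^{-4})$ iterations \citep{Faw22,WZMC23}. The rates of \citet{LO19,LO20} for delayed stepsizes assume sub-Gaussian noise and a small initial stepsize. \citet{Chez25} show that under finite variance both versions depend polynomially on the inverse failure probability, and they obtain upper bounds after adding clipping. Our lower bound concerns the exponent of $\gamma$ at constant confidence, and it separates the two versions.

Our constructions borrow three ideas. \citet{OW26} use a late noise pulse that finds the accumulator still small. They rule out last-iterate rates without delay, on instances that do converge. Raising the objective and then descending a long gentle slope with an inflated accumulator appears in \citet{Jiang27}, who relates it to \citet{JZBW27}. Oracles that return zero most of the time are standard in lower bounds \citep{Zhang20,Arj23}.

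\section{PROBLEM SET-UP}
\label{sec:setup}

\paragraph{Notation.} Norms are Euclidean and $\bx_1$ is deterministic. We observe $\bg_t=\bg(\bx_t,\xi_t)$ with i.i.d.\ samples $\xi_t$, and $\E_t$ is the expectation given $\xi_1,\dots,\xi_{t-1}$. We write
\[
\bh_t=\nabla f(\bx_t),\qquad \bn_t=\bg_t-\bh_t,\qquad f^\star=\inf f,\qquad F_a(\bx)=a+f(\bx)-f^\star,\qquad F=F_1 .
\]
The number $\Delta>0$ is an upper bound on $f(\bx_1)-f^\star$. The positive constants $c,C$ may change from line to line. Finally, $\psi(z)=\min(z^2,z)$ for $z\ge0$. This function is nondecreasing, satisfies $\psi(z)\le z^s$ for all $s\in[1,2]$, and satisfies $\psi(z_1+z_2+z_3)\le9\sum_i\psi(z_i)$.

\paragraph{Setting and Assumptions.} The following two assumptions are always in force, and all our counterexamples satisfy them.
\begin{itemize}
\item[(\textbf{A1})] $f:\R^d\to\R$ has an $M$-Lipschitz gradient and $f^\star>-\infty$.
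\item[(\textbf{A2})] $\E_\xi[\bg(\bx,\xi)]=\nabla f(\bx)$ for all $\bx$.
\end{itemize}
A standard consequence of (\textbf{A1}) is $\|\nabla f\|^2\le2M(f-f^\star)$. We use two conditions on $\bg=\bg(\bx,\xi)$, each required for all $\bx$.
\begin{itemize}
\item[(\textbf{A3}$_p$)] For some $K\ge0$,
$\ \E_\xi\big[\|\bg\|^p\ind\{\|\bg\|>1\}\big]\le K\,F(\bx)^{p/2}\,\E_\xi\big[\min(\|\bg\|^2,1)\big]$. Here $1<p\le2$.
\item[(\textbf{A4}$_p$)] For some $\sigma\ge0$, $\ \E_\xi\|\bg-\nabla f(\bx)\|^p\le\sigma^p$. Here $1<p<\infty$.
\end{itemize}
Condition (\textbf{A4}$_p$) is the usual moment bound. Condition (\textbf{A3}$_p$) measures the tail of $\bg$ against its truncated second moment. The next lemma, proved in the Appendix, shows that it covers the common noise models.

\begin{lemma}
\label{lem:models}
Let $p\in(1,2]$. Each of the following, if it holds uniformly in $\bx$, implies (\textbf{A3}$_p$).
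\begin{itemize}
\item[(a)] $\|\bg\|^2\le CF(\bx)$ almost surely. This includes bounded noise, and mini-batches of a finite sum of smooth functions that are bounded from below.
\item[(b)] $\E\|\bg-\nabla f(\bx)\|^p\le CF(\bx)^{p/2}$ and $\Pr(\|\bg-\bg'\|\ge c)\ge c$, where $\bg'$ is an independent copy of $\bg$.
\item[(c)] $\bg=\nabla f(\bx)+\xi$ with $\E\|\xi\|^p<\infty$.
\item[(d)] $\E\|\bg\|^2\le CF(\bx)$ and $\E\|\bg\|^2\le C(\E\|\bg\|)^2$.
\end{itemize}
\end{lemma}

\section{THE PRICE OF AN UNBIASED UPDATE}
\label{sec:price}

The delay makes the expected update parallel to the gradient, but it leaves a large sample undamped. After a long quiet period $S_t$ is still small, so one rare sample can throw the iterate far away. Lighter tails only make the wait longer.

\begin{example}
\label{ex:tails}
Let $\alpha,\beta>0$ and $q\in(0,1]$, and let $\Phi:[0,\infty)\to[0,\infty)$ be any function with $\Phi(0)=0$. There are a convex Lipschitz $f$ on $\R^2$ with a unique minimizer, and an oracle with $\E_\xi\Phi(\|\bg-\nabla f(\bx)\|)\le1$ for all $\bx$, such that almost surely
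\[
\limsup_t f(\bx_t)=\infty\qquad\text{and}\qquad\limsup_t\|\nabla f(\bx_t)\|>0 .
\]
\end{example}

The construction is in the Appendix. With $\Phi(u)=e^{u^2}-1$, it shows that bounded support cannot be replaced by the sub-Gaussian condition that \citet{LO19} use for their rates. A useful assumption must make $S_t$ grow during the wait for a large sample. This is the purpose of (\textbf{A3}$_p$).

\section{ALMOST SURE CONVERGENCE UNDER UNBOUNDED NOISE}
\label{sec:as}

\begin{theorem}
\label{thm:as}
Assume (\textbf{A1}, \textbf{A2}, \textbf{A3}$_p$). Use the stepsizes \eqref{eq:eta} with any $\alpha,\beta>0$ and $1/p<q\le p/2$. Then, almost surely:
\begin{itemize}
\item[(i)] $f(\bx_t)$ converges to a finite limit;
\item[(ii)] $\nabla f(\bx_t)\to0$;
\item[(iii)] $\liminf_t t^{1-2q/p}\|\nabla f(\bx_t)\|^2=0$;
\item[(iv)] either $\sum_t\|\nabla f(\bx_t)\|^2<\infty$, or $\sum_{t\le T}\|\nabla f(\bx_t)\|^2=o\big((\sum_{t\le T}\|\bn_t\|^2)^q\big)$.
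\end{itemize}
\end{theorem}

The range of $q$ is exact, including both endpoints.

\begin{theorem}
\label{thm:sharp}
Let $p\in(1,2]$ and $\alpha,\beta,q>0$, with $q\le1/p$ or $q>p/2$. There are a convex Lipschitz $f$ and an oracle satisfying (\textbf{A1}, \textbf{A2}, \textbf{A3}$_p$, \textbf{A4}$_p$) such that, almost surely, $\nabla f(\bx_t)$ does not tend to zero.
\end{theorem}

\paragraph{Remark.} By Lemma~\ref{lem:models}(a), the case $p=2$ recovers Theorem~1 of \citet{LO19}, with the same range of $q$ and the same rate, but without Lipschitzness. Every $q\in(\frac12,1)$ also tolerates some noise of infinite variance. An admissible $q$ exists if and only if $p>\sqrt2$, and the single choice $q=1/\sqrt2$ works for all such $p$. Claim (iv) says that each run adapts to the noise it actually sees.

Next, consider the coordinate-wise stepsizes $\eta_{t,j}=\alpha(\beta+\sum_{i<t}g_{i,j}^2)^{-q}$.

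\begin{theorem}
\label{thm:coord}
Assume (\textbf{A1}, \textbf{A2}), and (\textbf{A3}$_p$) with $|g_j|$ in place of $\|\bg\|$ for every $j$. Use coordinate-wise stepsizes with $\alpha,\beta>0$ and $1/p<q\le p/2$. Then (i), (iii) and (iv) hold almost surely. Claim (ii) holds almost surely on the event $\sup_{t,j,k}\eta_{t,j}/\eta_{t,k}<\infty$. This event has probability one if the noise is additive and each coordinate has finite nonzero variance.
\end{theorem}

The restriction on (ii) cannot simply be dropped, even for bounded noise.

\begin{example}
\label{ex:coord}
Let $\alpha,\beta>0$ and $q\in(\frac12,1]$. There is a Lipschitz $f$ on $\R^2$ such that, with additive noise $(0,\pm1)$ and coordinate-wise stepsizes, $\limsup_t\|\nabla f(\bx_t)\|\ge1$ with probability at least $1/2$.
\end{example}

Hence the first claim of Theorem~2 in \citet{LO19} does not hold as stated. Its proof needs the change of the $j$-th partial derivative to be $O(\eta_{t,j})$, whereas smoothness gives only $O(\max_k\eta_{t,k})$.

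The proof of Theorem~\ref{thm:as} uses two known facts and a descent inequality for $\ln F_a$. Taking the logarithm makes the remainder linear in large steps, so no second moment is needed.

\begin{lemma}
\label{lem:known}
(a) \citep{RS71} Let $V_t,U_t,W_t$ be finite, nonnegative and determined by $\xi_1,\dots,\xi_{t-1}$. If $\E_tV_{t+1}\le V_t-U_t+W_t$ and $\sum_tW_t<\infty$ almost surely, then almost surely $V_t$ has a finite limit and $\sum_tU_t<\infty$.

(b) \citep{Chow65} If $X_t$ are martingale differences and $\sum_t\E_t\|X_t\|^s<\infty$ almost surely for some $s\in[1,2]$, then $\sum_tX_t$ converges almost surely.
\end{lemma}

\begin{lemma}
\label{lem:descent}
Let $a>0$ and $c_M=\max(M/2,2\sqrt{2M})$. For all $\bx,\bu$,
\[
\ln F_a(\bx+\bu)\le\ln F_a(\bx)+\frac{\langle\nabla f(\bx),\bu\rangle}{F_a(\bx)}+c_M\,\psi\bigg(\frac{\|\bu\|}{\sqrt{F_a(\bx)}}\bigg).
\]
\end{lemma}

Lemma~\ref{lem:descent}, Theorems~\ref{thm:sharp} and \ref{thm:coord}, and Example~\ref{ex:coord} are proved in the Appendix.

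\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $a_t=\min(\|\bg_t\|^2,1)$ and $v_t=\E_ta_t$. The series $\sum_t\eta_t^p$ may diverge, so we work with $\sum_t\eta_t^pv_t$. Since $a_t\le1$, we have $S_{t-1}\ge\frac{\beta}{\beta+1}(\beta+\sum_{i\le t}a_i)$. Comparing with an integral and using $pq>1$ gives
\[
\sum_t\eta_t^pa_t\le\alpha^p\Big(\frac{\beta+1}{\beta}\Big)^{pq}\int_\beta^\infty s^{-pq}\,ds<\infty .
\]
This bound is deterministic, and $\eta_t$ does not depend on $\xi_t$. Therefore
\begin{equation}
\label{eq:clock}
\E\sum_t\eta_t^pv_t=\E\sum_t\eta_t^pa_t<\infty .
\end{equation}

\emph{Convergence of the values.} Use $\psi(z)\le z^2$ when $\|\bg_t\|\le1$, and $\psi(z)\le z^p$ otherwise. By $F\ge1$ and (\textbf{A3}$_p$),
\[
\E_t\,\psi\big(\eta_t\|\bg_t\|/\sqrt{F(\bx_t)}\big)\le\eta_t^2v_t+K\eta_t^pv_t\le(\eta_1^{2-p}+K)\,\eta_t^pv_t .
\]
Lemma~\ref{lem:descent} then yields
\begin{equation}
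\label{eq:drift}
\E_t\ln F(\bx_{t+1})\le\ln F(\bx_t)-\frac{\eta_t\|\bh_t\|^2}{F(\bx_t)}+C\eta_t^pv_t .
\end{equation}
By \eqref{eq:clock} and Lemma~\ref{lem:known}(a), claim (i) holds. Moreover, almost surely,
\begin{equation}
\label{eq:energy}
\bar F:=\sup_tF(\bx_t)<\infty,\qquad\sum_t\eta_t\|\bh_t\|^2<\infty .
\end{equation}

\emph{Rates.} Let $Y_T=\sum_{t\le T}\|\bg_t\|^pF(\bx_t)^{-p/2}$. By (\textbf{A3}$_p$), $\E Y_T\le(1+K)T$, so Fatou's lemma gives $\liminf_TY_T/T<\infty$ almost surely. Since $p\le2$, we have $S_T^{p/2}\le\beta^{p/2}+\bar F^{p/2}Y_T$. Hence there is a random $\omega>0$ such that $\eta_T\ge\omega T^{-2q/p}$ for infinitely many $T$. Along these $T$,
\[
\frac{\omega}{2}\,T^{1-2q/p}\min_{T/2\le t\le T}\|\bh_t\|^2\le\sum_{t\ge T/2}\eta_t\|\bh_t\|^2\longrightarrow0 .
\]
This proves (iii). Because $q\le p/2$, it also gives $\liminf_t\|\bh_t\|=0$.

For (iv), let $H_T=\sum_{t\le T}\|\bh_t\|^2$ and $N_T=\sum_{t\le T}\|\bn_t\|^2$, and suppose that $H_T\to\infty$. Then \eqref{eq:energy} forces $\eta_t\to0$, and Kronecker's lemma gives $\eta_TH_T\to0$. As $S_T\le\beta+2H_T+2N_T$, we get $H_T=o(1+H_T^q+N_T^q)$. Since $q\le1$, this means $H_T=o(N_T^q)$.

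\emph{Convergence of the accumulated noise.} Split $\bg_t=\bg_t'+\bg_t''$ with $\bg_t'=\bg_t\ind\{\|\bg_t\|\le1\}$. Then
\[
\E_t\|\eta_t(\bg_t'-\E_t\bg_t')\|^2\le\eta_1^{2-p}\eta_t^pv_t,\qquad
\E_t\|\eta_t(\bg_t''-\E_t\bg_t'')\|^p\le2^pKF(\bx_t)^{p/2}\eta_t^pv_t .
\]
For each integer $m$, multiply both centered sequences by $\ind\{F(\bx_t)\le m\}$ and apply Lemma~\ref{lem:known}(b) with \eqref{eq:clock}. Since $\bar F<\infty$, the series $\sum_t\eta_t\bn_t$ converges almost surely.

\emph{Convergence of the gradients.} We finish with a classical crossing argument, as in \citet{BT00}. Fix a run with the properties above. Suppose that $\|\bh_s\|\ge2\varepsilon>0$ for infinitely many $s$. For each such $s$, let $u>s$ be the first index with $\|\bh_u\|<\varepsilon$, which exists because $\liminf_t\|\bh_t\|=0$. Then
\begin{equation}
\label{eq:cross}
\varepsilon\le M\|\bx_u-\bx_s\|\le\frac M\varepsilon\sum_{t=s}^{u-1}\eta_t\|\bh_t\|^2+M\Big\|\sum_{t=s}^{u-1}\eta_t\bn_t\Big\| .
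\end{equation}
Both terms on the right vanish as $s\to\infty$. This contradiction proves (ii).
\end{proof}

\section{TIGHT ADAPTIVE CONVERGENCE RATES}
\label{sec:rates}

We now drop (\textbf{A3}$_p$) and assume only the moment bound (\textbf{A4}$_p$). By Example~\ref{ex:tails}, the last iterate may fail. We therefore study the best iterate, through the time
\[
\tau_\gamma=\inf\{t:\|\nabla f(\bx_t)\|\le\gamma\} .
\]
Let $r=\min(p,2)$ and define
\begin{equation}
\label{eq:Tstar}
\Lambda=\frac1{\gamma^2}+\Big(\frac\sigma\gamma\Big)^{\frac r{r-1}},\qquad
A=1+\sigma^2\Lambda^{2/p},\qquad
T^\star=\frac{A^{\frac1{1-q}}}{\gamma^2}+\Big(\frac{A\sigma^{2q}}{\gamma^2}\Big)^{\frac r{r-2q}} .
\end{equation}
These quantities have a simple meaning. While the gradient norm exceeds $\gamma$, the accumulator can remain of constant order for about $\Lambda$ steps. The largest sample in that period can raise $f$ by about $A$. Undoing this increase takes about $T^\star$ steps. In this section, constants depend only on $\alpha,\beta,M,\Delta,p,q$.

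\subsection{Upper Bound}

\begin{theorem}
\label{thm:upper}
Assume (\textbf{A1}, \textbf{A2}, \textbf{A4}$_p$). Use the stepsizes \eqref{eq:eta} with any $\alpha,\beta>0$ and $1/r\le q<r/2$. For all $\gamma,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\tau_\gamma\le C\,(L/\delta)^{c_0}\,T^\star .
\]
Here $c_0$ depends only on $p$ and $q$. The factor $L$ equals $1$ if $q>1/r$, and $\ln\frac{e(1+\sigma)}{\gamma\delta}$ if $q=1/r$.
\end{theorem}

\paragraph{Remark.} Fix $\delta$ and ignore $L$. If $p\ge2$ and $\sigma\le\gamma$, the bound is $O(\gamma^{-2})$, as for gradient descent. For fixed $\sigma>0$ and $\gamma\to0$,
\[
T^\star\asymp\gamma^{-\frac{2+4/p}{1-q}}\quad\text{if }p\ge2,\qquad\qquad
T^\star\asymp\gamma^{-\frac{2p^2}{(p-1)(p-2q)}}\quad\text{if }p<2 .
\]
As $p\to\infty$, the exponent tends to $2/(1-q)$. This is the exponent that Theorem~4 of \citet{LO19} gives for sub-Gaussian noise and $2\alpha M<\beta^q$.

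The main step is to bound the remainders in Lemma~\ref{lem:descent}. If $q>1/r$, set $\kappa=\infty$ and $\lambda=1$. If $q=1/r$, let $\kappa$ be a positive integer and set $\lambda=\kappa$. For an integer $T\ge1$, define
\[
\rho=\min\{t:\ t=T+1\ \text{ or }\ \|\bh_t\|\le\gamma\ \text{ or }\ S_{t-1}\ge2^\kappa\beta\} .
\]
The event $\{t<\rho\}$ is determined by $\xi_1,\dots,\xi_{t-1}$. The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:remainder}
Under the assumptions of Theorem~\ref{thm:upper}, for every $a\ge A$,
\[
\E\sum_{t<\rho}\psi\big(\eta_t\|\bg_t\|/\sqrt a\big)\le C\lambda\sqrt{A/a} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a=C_1A(\lambda/\delta)^2$ with $C_1\ge1$, and let
\[
Z_t=\ln\frac{F_a(\bx_t)}a+\sum_{i<t}\frac{\eta_i\|\bh_i\|^2}{F_a(\bx_i)}\ge0 .
\]
Let $\nu$ be the smaller of $\rho$ and the first $t$ with $Z_t\ge1$. Sum the inequality of Lemma~\ref{lem:descent} over $t<\nu$ and take expectations. Since $F_a\ge a$, Lemma~\ref{lem:remainder} gives
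\[
\Pr(Z_\nu\ge1)\le\E Z_\nu\le\Delta/a+C\lambda\sqrt{A/a}\le\delta/2
\]
for $C_1$ large enough. If $Z_\nu<1$, then $\nu=\rho$ and $F_a(\bx_t)\le ea$ for all $t\le\rho$. In that case $\sum_{t<\rho}\eta_t\|\bh_t\|^2\le ea$.

Let $N=\sum_{t\le T}\|\bn_t\|^2$. Since $r\le2$, we have $\E N^{r/2}\le T\sigma^r$. So $N\le\sigma^2(2T/\delta)^{2/r}$ with probability at least $1-\delta/2$.

Suppose that both events hold, and let $H=\sum_{t<\rho}\|\bh_t\|^2$. From $S_{\rho-1}\le\beta+2H+2N$ we get $\alpha H\le ea(\beta+2H+2N)^q$. As $q<1$ and $a\ge1$, this implies
\[
H\le C\Big(a^{\frac1{1-q}}+a\sigma^{2q}(2T/\delta)^{2q/r}\Big).
\]
Take $T=\lceil C_2(\lambda/\delta)^{c_0}T^\star\rceil$. Because $2q<r$, the definition of $T^\star$ shows that $H\le T\gamma^2/2$ for large enough $C_2$ and $c_0$. This excludes $\rho=T+1$, which would give $H>T\gamma^2$. If $q>1/r$, we conclude that $\tau_\gamma=\rho\le T$.

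If $q=1/r$, note that $S_{\rho-1}\le\beta+T+2\sigma^2(2T/\delta)^{2/r}$. The constants $C_1,C_2,c_0$ do not depend on $\kappa$, so this bound is at most a fixed polynomial in $\kappa(1+\sigma)/(\gamma\delta)$. It is smaller than $2^\kappa\beta$ for $\kappa=\lceil C_3L\rceil$ with $C_3$ large. Again $\tau_\gamma=\rho\le T$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
Fix $\alpha,\beta,M,\Delta>0$, $p>1$ and $0<q<r/2$. There are $c,\gamma_0>0$ with the following property. For all $\sigma\in[0,1]$ and $\gamma\in(0,\gamma_0]$, there is a problem on $\R^3$ satisfying (\textbf{A1}, \textbf{A2}, \textbf{A4}$_p$) and $f(\bx_1)-f^\star\le\Delta$ on which the stepsizes \eqref{eq:eta} give $\Pr(\tau_\gamma>cT^\star)\ge1/2$.
\end{theorem}

\paragraph{Remark.} At constant confidence and for $\sigma\le1$, Theorems~\ref{thm:upper} and \ref{thm:lower} match in both $\gamma$ and $\sigma$. They match up to constants for $1/r<q<r/2$, and up to logarithms for $q=1/r$. For $p=2$, $q=1/2$ and fixed $\sigma>0$, the complexity is $\tilde\Theta(\gamma^{-8})$. Thus a delay of one step doubles the exponent of AdaGrad-Norm.

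\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write points as $(x,y,z)$ and start at the origin. The constant $\gamma_0$ is taken small enough throughout. Set
\[
G=2\gamma,\qquad B=\Delta/2,\qquad\underline\eta=\alpha\big(\beta+B/(2\eta_1)\big)^{-q} .
\]
We distinguish two cases.
\begin{itemize}
\item[(I)] If $(\sigma/\gamma)^{r/(r-1)}\le\gamma^{-2}$, let $m=\lfloor B/(2\eta_1G^2)\rfloor$ and $\pi=2/m$.
\item[(II)] Otherwise $r=p<2$, because $\sigma\le1$. Let $\pi=(4G/\sigma)^{p/(p-1)}$, which is at most $8^{p/(p-1)}\gamma^2$.
\end{itemize}
In both cases $\pi\le1$ and $1/\pi\asymp\Lambda$. Let $J=\sigma\pi^{-1/p}/2$ and $D=\underline\eta J$, so that $D^2\asymp A-1$. Let $b=c_1D^2$ if $D\ge1$, and $b=0$ otherwise, where $c_1$ is fixed below. Either way, $B+b\asymp A$.

\emph{The function.} Let $\chi(u)=\int_{-\infty}^u\min\{1,\max(s+1,0)\}\,ds$ and $\phi_w(x)=G\chi(w/G-x)$. Then $\phi_w\ge0$, its derivative is $G$-Lipschitz with values in $[-G,0]$, and $\phi_w'(x)=-G$ when $Gx\le w$. Also $0\le\phi_{B+b}-\phi_B\le b$. Fix a smooth $\theta:\R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. If $b=0$, let $f=\phi_B(x)$. Otherwise let
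\[
f(x,y,z)=\phi_B(x)+\theta(y/D)\big(\phi_{B+b}(x)-\phi_B(x)\big).
\]
Almost everywhere, $|f_{xx}|\le G$, $|f_{xy}|\le G\|\theta'\|_\infty$ and $|f_{yy}|\le c_1\|\theta''\|_\infty$. So (\textbf{A1}) holds for small $c_1$ and $\gamma_0$. Moreover, $f\ge0$ and $f(0)=B+G/2\le\Delta$. The gradient equals $(-G,0,0)$ if $y=0$ and $Gx\le B$, and also if $|y|\ge D$ and $Gx\le B+b$.

\emph{First phase.} This phase is omitted if $b=0$. Otherwise, we define the oracle on the plane $y=0$ using a Bernoulli variable $I$ of mean $\pi$ and an independent uniform sign $\varsigma$.

In case (I), let $\bg=\nabla f+I\varsigma J\be_2$. The noise has $L^p$ norm $\sigma/2$. With probability at least $1-e^{-2}$, the first sample with $I=1$ occurs within $m$ steps. Before it, the accumulator is at most $\beta+mG^2$, so its stepsize is at least $\underline\eta$. Just after it, $|y|\ge D$ and $Gx\le m\eta_1G^2\le B/2$.

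In case (II), let $\bg=I(\nabla f/\pi+\varsigma J\be_2)$. The noise has $L^p$ norm at most $2G\pi^{1/p-1}+J\pi^{1/p}=\sigma$. The iterate stays at the origin until the first sample with $I=1$. Just after it, $|y|=\eta_1J\ge D$ and $Gx=\eta_1G^2/\pi=G\eta_1J/2$. The latter is at most $b/2$ for small $\gamma_0$, since $b\ge c_1\underline\eta J$.

In all cases, with probability at least $1-e^{-2}$, the second phase starts with $Gx\le(B+b)/2$, and all earlier gradients have norm $G>\gamma$.

\emph{Second phase.} At all points where the oracle is not yet defined, let $\bg=\nabla f+\zeta\be_3$ with a symmetric $\zeta$. Let $T=\lfloor cT^\star\rfloor$. We may assume $T\ge1$, as the claim is otherwise trivial. As long as $Gx\le B+b$, the coordinate $y$ is fixed and the gradient is $(-G,0,0)$. The stepsize after $i$ steps of this phase is then at most
\[
\hat\eta_i=\alpha\Big(\beta+iG^2+\sum_{j\le i}\zeta_j^2\Big)^{-q}.
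\]
We claim that $\zeta$ can be chosen with $\E|\zeta|^p\le\sigma^p$ and
\begin{equation}
\label{eq:travel}
G^2\,\E\sum_{i=0}^{T-1}\hat\eta_i\le\eta_1G^2+C\min\big\{(\gamma^2T)^{1-q},\ \gamma^2\sigma^{-2q}T^{1-2q/r}\big\}.
\end{equation}
The first bound in the minimum follows from $\hat\eta_i\le\alpha(iG^2)^{-q}$. The second is void if $\sigma=0$. If $p\ge2$, it follows by taking $\zeta=\pm\sigma$. If $p<2$, fix $s\in(2q,p)$, let $U$ be uniform on $[0,1]$, and take
\[
|\zeta|=(1-s/p)^{1/p}\,\sigma T^{1/p}\max(TU,1)^{-1/s}.
\]
Integration gives $\E|\zeta|^p\le\sigma^p$. The minimum of $i$ independent uniform variables has mean $1/(i+1)$. So Jensen's inequality gives, for $1\le i<T$,
\[
\E\hat\eta_i\le\alpha\,\E\big(\max_{j\le i}|\zeta_j|\big)^{-2q}\le C\sigma^{-2q}T^{-2q/p}(2T/i)^{2q/s}.
\]
Summing over $i$ and using $2q/s<1$ proves \eqref{eq:travel}.

Now $T$ is at most $2c$ times the larger of the two terms of $T^\star$. Hence the minimum in \eqref{eq:travel} is at most $A\max\{(2c)^{1-q},(2c)^{1-2q/r}\}$. For small $c$ and $\gamma_0$, the right side of \eqref{eq:travel} is at most $(B+b)/20$. By Markov's inequality, with conditional probability at least $9/10$ we have $G^2\sum_{i<T}\hat\eta_i\le(B+b)/2$. On this event, $Gx\le B+b$ for the first $T+1$ iterates of the phase, so $\tau_\gamma>cT^\star$. The overall probability is at least $\frac9{10}(1-e^{-2})>\frac12$.
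\end{proof}

\section{DISCUSSION AND FUTURE WORK}

Almost sure convergence with delayed AdaGrad stepsizes needs neither a Lipschitz objective, nor bounded noise, nor finite variance. It is enough that large samples are accompanied by sufficient growth of the accumulator, and the admissible exponents are then exactly $1/p<q\le p/2$. Without such growth the last iterate can fail under arbitrarily light tails, and the best iterate pays a polynomial price under any single moment bound.

Some questions remain. Theorem~\ref{thm:sharp} is a statement about the class (\textbf{A3}$_p$), and a particular noise law may allow more exponents. Our rates are tight in $\gamma$ and $\sigma$ for fixed $\alpha$ and $\beta$. We have not optimized their dependence on $\delta$, and they do not address parameters tuned to $\gamma$. Finally, it would be useful to know which objectives exclude the behavior of Example~\ref{ex:coord} when the coordinate-wise stepsizes are not comparable.

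\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:models}}

Let $v=\E\min(\|\bg\|^2,1)$, so that $\Pr(\|\bg\|>1)\le v$.

(a) The left side of (\textbf{A3}$_p$) is at most $(CF)^{p/2}v$. Bounded noise is covered because $\|\nabla f\|^2\le2MF$. If $f$ is the average of $n$ functions $f_i$ that are $M'$-smooth and bounded from below, then
\[
\|\nabla f_i\|^2\le2M'\sum_{j=1}^n(f_j-\inf f_j)\le CF .
\]

(b) The left side of (\textbf{A3}$_p$) is at most $CF^{p/2}$, so it suffices to bound $v$ from below. We use a symmetrization that also appears in \citet{Jiang27}:
\[
\min(\|\bg-\bg'\|^2,1)\le2\min(\|\bg\|^2,1)+2\min(\|\bg'\|^2,1).
\]
Taking expectations gives $4v\ge c\min(c^2,1)$.

(c) If $\xi=0$ almost surely, use (a). Otherwise $\xi$ is not constant, since it has mean zero, and (b) applies.

(d) Let $s^2=\E\|\bg\|^2$. The Paley--Zygmund inequality gives $\Pr(\|\bg\|\ge s/(2\sqrt C))\ge1/(4C)$, so $v\ge c\min(s^2,1)$. Since $s^2\le\max(1,CF)\min(s^2,1)$, condition (\textbf{A3}$_2$) holds with some $K$. For $p<2$, H\"older's inequality bounds the left side of (\textbf{A3}$_p$) by $(KFv)^{p/2}v^{1-p/2}$. \qed

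\subsection{Details of Example~\ref{ex:tails}}
\label{app:zones}

We give a construction with a parameter $b\in\{0,1\}$, which is used again for Theorem~\ref{thm:sharp}. Let $\mu=1/(2\eta_1)$ and
\[
f(x,y)=\mu\big(\sqrt{1+x^2}+\sqrt{1+y^2}\big),\qquad\bx_1=(0,1).
\]
This function is convex, Lipschitz and $\mu$-smooth. The noise will act only on $x$. Hence
\[
y_{t+1}=\Big(1-\frac{\mu\eta_t}{\sqrt{1+y_t^2}}\Big)y_t\in[y_t/2,\,y_t).
\]
Given $J_k>0$ and $\pi_k\in(0,1]$, set $m_k=\lceil1/\pi_k\rceil$, $u_1=1$ and $u_{k+1}=2^{-m_k}u_k$. Zone $k$ is the set where $y\in(u_{k+1},u_k]$. In zone $k$, the noise has magnitude $J_k$ with probability $\pi_k$, which we call a \emph{spike}, and magnitude $b$ otherwise. Outside the zones it has magnitude $b$. Its sign is always independent and uniform.

The iterates leave each zone in finite time. Otherwise the stochastic gradients would be bounded, $q\le1$ would give $\sum_t\eta_t=\infty$, and $y_t$ would tend to zero. Let $t_k$ be the first time with $y_t\le u_k$. Since $y_{t_k}>u_k/2$, at least $m_k$ steps are taken in zone $k$. Given the past at time $t_k$, one of the first $m_k$ of them is a spike with probability at least $1-1/e$. By the conditional Borel--Cantelli lemma, this happens for infinitely many $k$, almost surely. The law of $(\bx_{t_k},S_{t_k-1})$ depends only on the earlier zones, so $J_k$ and $\pi_k$ can be chosen recursively.

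For Example~\ref{ex:tails}, take $b=0$. From time $t_k$ until the first spike of zone $k$, there is no noise and each step decreases $f$ by at least $\eta_t\|\bh_t\|^2/2$. During this period,
\[
\alpha\int_{S_{t_k-1}}^{S_t}s^{-q}\,ds\le\sum_{i=t_k}^t\eta_i\|\bh_i\|^2\le2f(\bx_{t_k}).
\]
Since $q\le1$, the accumulator before that spike is at most a finite function $R_k$ of $(\bx_{t_k},S_{t_k-1})$. Choose $s_k$ with $\Pr(R_k>s_k)\le2^{-k}$, and set
\[
J_k=ks_k^q/\alpha,\qquad\pi_k=1/(1+\Phi(J_k)).
\]
The tail condition holds because $\pi_k\Phi(J_k)\le1$. Almost surely, $R_k\le s_k$ for all large $k$. So for infinitely many $k$, a spike moves $x$ by at least $k-\frac12$. Thus $\limsup_t|x_t|=\infty$, which gives both claims. \qed

\subsection{Proofs of Section~\ref{sec:as}}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $z=\|\bu\|/\sqrt{F_a(\bx)}$ and $w=\langle\nabla f(\bx),\bu\rangle/F_a(\bx)$, so that $|w|\le\sqrt{2M}z$. By smoothness,
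\[
\frac{F_a(\bx+\bu)}{F_a(\bx)}\le1+w+\frac M2z^2\le\big(1+\sqrt{M/2}\,z\big)^2 .
\]
By the first bound, the logarithm of this ratio is at most $w+Mz^2/2$. By the second, it is at most $\sqrt{2M}z\le w+2\sqrt{2M}z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose first that $q\le1/p$. Use the construction of Section~\ref{app:zones} with $b=1$. Choose $J_k\ge k$ with $\Pr(S_{t_k-1}>J_k^p)\le2^{-k}$, and let $\pi_k=J_k^{-p}$. The noise has $p$-th moment at most $2$. Two independent samples differ by at least $2$ with probability at least $1/2$, so Lemma~\ref{lem:models}(b) gives (\textbf{A3}$_p$).

Almost surely, for infinitely many $k$, we have $S_{t_k-1}\le J_k^p$ and the first spike of zone $k$ occurs within $m_k\le2J_k^p$ steps. The accumulator before this spike is at most $CJ_k^p$. For large $k$, the step therefore has length at least $cJ_k^{-pq}(J_k-\mu)\ge c/2$. So $\bx_t$ does not converge. For this $f$, however, $\nabla f(\bx_t)\to0$ would imply $\bx_t\to0$.

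Now suppose that $q>p/2$, and pick $p<s<s'<2q$. Let $f(x)=\ln(1+e^x)$, so that $0<f'<1$. Use additive symmetric noise with $\Pr(|\xi|>u)=u^{-s}$ for $u\ge1$. Then (\textbf{A4}$_p$) holds, and so does (\textbf{A3}$_p$) by Lemma~\ref{lem:models}(c). The probabilities
\[
\Pr\big(\max_{i\le t}|\xi_i|\le t^{1/s'}\big)\le\exp(-t^{1-s/s'})
\]
are summable. So, almost surely, $S_t\ge(t^{1/s'}-1)^2$ for large $t$, and $\sum_t\eta_t<\infty$. Since $\E_t|g_t|\le C$, Lemma~\ref{lem:known}(a) with $V_t=\sum_{i<t}\eta_i|g_i|$ gives $\sum_t\eta_t|g_t|<\infty$. Thus $x_t$ has a finite limit, at which $f'>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Let $v_{t,j}=\E_t\min(g_{t,j}^2,1)$. As in \eqref{eq:clock}, $\E\sum_t\eta_{t,j}^pv_{t,j}<\infty$ for each $j$. The function $s\mapsto\psi(\sqrt s)$ is concave and vanishes at zero, so $\psi(\|\bu\|)\le\sum_j\psi(|u_j|)$. Hence \eqref{eq:drift} becomes
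\[
\E_t\ln F(\bx_{t+1})\le\ln F(\bx_t)-\frac{\sum_j\eta_{t,j}h_{t,j}^2}{F(\bx_t)}+C\sum_j\eta_{t,j}^pv_{t,j}.
\]
This gives (i) and $\sum_{t,j}\eta_{t,j}h_{t,j}^2<\infty$.

Define $\eta_t$ by \eqref{eq:eta} along this run. Then $\eta_{t,j}\ge\eta_t$, so \eqref{eq:energy} holds. Also $\E Y_T\le d(1+K)T$. Claims (iii) and (iv) now follow exactly as before. The argument for the accumulated noise applies to each series $\sum_t\eta_{t,j}n_{t,j}$. If all ratios of stepsizes are at most $Q$ and $\|\bh_t\|\ge\varepsilon$, then
\[
\big\|(\eta_{t,j}h_{t,j})_j\big\|\le\frac Q\varepsilon\sum_j\eta_{t,j}h_{t,j}^2 .
\]
So the crossing argument \eqref{eq:cross} gives (ii).

Finally, suppose that the noise is additive with finite nonzero variances. By (i), $\bh_t$ is bounded, so the strong law gives $\sum_{i\le t}g_{i,j}^2=O(t)$. As in Lemma~\ref{lem:models}(b), $v_{t,j}\ge c$. The strong law for bounded martingale differences then gives $\sum_{i\le t}g_{i,j}^2\ge ct/2$ for large $t$. Hence the ratios are bounded almost surely.
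\end{proof}

\begin{proof}[Details of Example~\ref{ex:coord}]
Let $D=\max(2,3\eta_1)$, where $\eta_1=\alpha\beta^{-q}$. Take a smooth $\theta:\R\to[0,1]$ with $|\theta'|\le1$, equal to $1$ on $[-D,D]$ and to $0$ outside $(-2D,2D)$. For centers with $z_0=0$ and $z_k>z_{k-1}+10D$, to be chosen below, let
\[
\varphi(x)=\frac1{1+x^2}+\sum_{k\ge1}2^{-k}\theta\Big(\frac{x-z_k}2\Big),\qquad
f(x,y)=\sqrt{1+y^2}+\sin y\sum_{k\ge1}\theta(x-z_k)-\int_0^x\varphi(u)\,du .
\]
The function $f$ has bounded first and second derivatives. It is bounded from below because $\varphi$ is integrable. Start at the origin. Each step changes $x$ by at most $D$, and $y$ by at most $3\eta_{t,2}$.

Let $W_k=[z_k-2D,z_k+2D]$ for $k\ge1$. Call step $t$ \emph{regular} unless $x_t\in W_k$ and $|y_t|>2^{-k-1}$ for some $k$. Since $\varphi\ge2^{-k}$ on $W_k$, a regular step has $-g_{t,1}\in[\varphi(x_t)/2,\,2\varphi(x_t)]$. If steps $1,\dots,t$ are regular, then $x$ increases, and the first accumulator $S_{t,1}=\beta+\sum_{i\le t}g_{i,1}^2$ satisfies
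\[
\alpha\int_\beta^{S_{t,1}}s^{-q}\,ds\le\sum_{i\le t}|g_{i,1}|(x_{i+1}-x_i)\le2\int_\R\sup_{|u|\le D}\varphi(x+u)\,dx\le C .
\]
Here $C$ does not depend on the centers. As $q\le1$, it follows that $\eta_{t+1,1}\ge c$. Therefore a regular run passes every level of $x$, and it spends at most $m_k$ steps in $W_k$, for some $m_k$ that does not depend on the centers. In particular, a run that is regular until it enters $W_k$ remains regular until it enters $W_{k+1}$, provided that on entering $W_k$
\begin{equation}
\label{eq:entry}
|y_t|+3m_k\eta_{t,2}\le2^{-k-1}.
\end{equation}

We choose the centers recursively. Consider the event that \eqref{eq:entry} held for all windows before $W_k$. From the exit of $W_{k-1}$ (from the start, if $k=1$) until the entry into $W_k$, the pair $(y_t,\eta_{t,2})$ agrees with a one-dimensional run on $\sqrt{1+y^2}$ with noise $\pm1$. Continue that run forever. It does not depend on $z_k,z_{k+1},\dots$. By Theorem~\ref{thm:as}, its iterates tend to zero almost surely. Its squared stochastic gradients then tend to one, so its stepsizes tend to zero.

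Hence there is a deterministic $T_k$ such that, outside an event of probability $2^{-k-1}$, this run satisfies \eqref{eq:entry} for all $t\ge T_k$. Choose $z_k>D(T_k+2)$. Since $x_t\le Dt$, the window $W_k$ is entered after time $T_k$.

By a union bound, all steps are regular with probability at least $1/2$. In that case, for every $k$, some iterate has $|x_t-z_k|\le D$ and $|y_t|\le2^{-k-1}$. At these iterates, $\partial_yf=y_t/\sqrt{1+y_t^2}+\cos y_t$, which tends to $1$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rates}}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
For $0\le k<\kappa$, let $s_k=2^k\beta$ and define the epoch
\[
I_k=\{t<\rho:\ s_k\le S_{t-1}<2s_k\}.
\]
The epochs are intervals that partition $\{t<\rho\}$, and the event $\{t\in I_k\}$ is determined by $\xi_1,\dots,\xi_{t-1}$. If $I_k$ is nonempty, let $t_k$ be its last element. Then
\begin{equation}
\label{eq:epoch}
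\sum_{t\in I_k\setminus\{t_k\}}\|\bg_t\|^2\le s_k,\qquad\eta_t\le\eta_12^{-kq}\quad\text{for }t\in I_k .
\end{equation}

\emph{Length of an epoch.} Fix $k$ and let $w_t=\E_t\min(\|\bg_t\|^2/s_k,1)$. We have
\[
\|\bg_t\|\le\min(\|\bg_t\|,\sqrt{s_k})+\ind\{\|\bg_t\|>\sqrt{s_k}\}\,(\|\bh_t\|+\|\bn_t\|).
\]
The indicator has conditional mean at most $w_t$. Taking $\E_t$ and using H\"older's inequality gives
\[
\|\bh_t\|\le\sqrt{s_kw_t}+w_t\|\bh_t\|+\sigma w_t^{1-1/r}.
\]
One of the three terms on the right is at least $\|\bh_t\|/3$. For $t\in I_k$ we have $\|\bh_t\|>\gamma$, and so
\[
1/w_t\le\max\big\{9s_k/\gamma^2,\ 3,\ (3\sigma/\gamma)^{r/(r-1)}\big\}\le C2^k\Lambda .
\]
On the other hand, \eqref{eq:epoch} gives $\E\sum_{t\in I_k}w_t=\E\sum_{t\in I_k}\min(\|\bg_t\|^2/s_k,1)\le2$. Hence $\E|I_k|\le C2^k\Lambda$.

\emph{Largest noise in an epoch.} Let $Q_k=\max_{t\in I_k}\eta_t\|\bn_t\|$, with $Q_k=0$ if $I_k$ is empty. By Jensen's inequality and (\textbf{A4}$_p$),
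\begin{equation}
\label{eq:Q}
\E Q_k^r\le\eta_1^r2^{-kqr}\Big(\E\sum_{t\in I_k}\|\bn_t\|^p\Big)^{r/p}
\le\eta_1^r2^{-kqr}\big(\sigma^p\,\E|I_k|\big)^{r/p}
\le C\,2^{-kr(q-1/p)}A^{r/2}.
\end{equation}

\emph{Last step of an epoch.} For $t\ge2$, smoothness gives $\|\bh_t\|\le\|\bh_{t-1}\|+M\eta_1\|\bg_{t-1}\|$. Also $\|\bh_{t-1}\|\le\|\bg_{t-1}\|+\|\bn_{t-1}\|$ and $\|\bg_{t-1}\|\le\sqrt{S_{t-1}}$. For $t=1$ we have $\|\bh_1\|\le\sqrt{2M\Delta}$. Since the stepsizes are nonincreasing,
\[
\eta_t\|\bg_t\|\le C\eta_t\sqrt{S_{t-1}}+\eta_{t-1}\|\bn_{t-1}\|+\eta_t\|\bn_t\|,
\]
where the middle term is omitted for $t=1$.

Apply this inequality at each $t_k$, and use $\psi(z_1+z_2+z_3)\le9(z_1^2+z_2^r+z_3^r)$. Among all the indices $t_k$ and $t_k-1$, counted with multiplicity, at most three lie in any one epoch. For the remaining steps, use $\psi(z)\le z^2$ and \eqref{eq:epoch}. This gives
\[
\sum_{t<\rho}\psi\big(\eta_t\|\bg_t\|/\sqrt a\big)\le C\sum_{k<\kappa}\Big(\frac{2^{-k(2q-1)}}a+\frac{Q_k^r}{a^{r/2}}\Big).
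\]
Take expectations and insert \eqref{eq:Q}. If $q>1/r$, then $q>1/2$ and $q>1/p$, so both geometric series converge. If $q=1/r$, each has $\kappa$ terms that are at most one. The expectation is therefore at most $C\lambda\big(1/a+(A/a)^{r/2}\big)$. Since $a\ge A\ge1$ and $r>1$, this is at most $C\lambda\sqrt{A/a}$.
\end{proof}

\end{document}
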